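# A Local Sampling Law for Reduced-Order Error Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order model predictive control (MPC) can certify constraints on a high-dimensional system with two error radii, one of which is reset whenever the $r$ reduced coordinates are measured. We determine, up to absolute constants, the longest sampling period $\delta$ at which the other radius can contract at an equilibrium, optimized over all linear encoders, nonlinear liftings, and weighted Euclidean norms. It is $r^2/(Hn^{1/r})$, where $H$ is the sum of the unstable growth rates and $n$ is the integer part of the Lyapunov dimension. We assume $H\ge3r\Lambda>0$, where $\Lambda$ is the largest modulus of the $n$ leading eigenvalues. Attaining the bound also uses that these eigenvalues have geometric multiplicity one. For $\delta\le1/\Lambda$, the same limit holds for every bound on the linearized error that knows the unmeasured dynamics only through a contraction rate and a residual norm, even if it uses all past measurements. For a reaction–diffusion equation at a fixed sampling period, the least order grows as the square root of the number of unstable modes.

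## I. Introduction

Controllers that plan with a reduced-order model (ROM) need a bound on the part of the state that the model omits. A common bound combines a contraction rate with the norm of a residual [1]–[3]. The coupled reduction-error certificate (CoRE) of Pabon et al. [3] does this for general nonlinear ROMs. It propagates a tangential radius for the measured coordinates and a transverse radius for the remainder.

Each measurement allows the tangential radius to be reset, whereas the transverse radius is carried forward. As observed in [3], the carried radius can stay bounded even if the comparison system is unstable, provided that its gain over one sampling interval is below one. This gain depends on the encoder, the lifting, and the norms, all of which are design choices. How rarely may $r$ coordinates be measured if these choices are made as well as possible?

Existing results treat order and sampling separately. Asadi and Sharma [4] select the order online by testing feasibility, with the full state measured. With continuous measurements, the reduced-order observer [5] makes the transverse error of a generic linear system contract already for $r=1$. Sampled-data observer theory gives sufficient sampling periods for a given design [6], [7]. The data-rate theorem [8] is independent of the design, but it counts bits and does not restrict exact measurements. We know of no matching bounds that relate the order of a certified ROM to its sampling period.

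*Contribution:* We answer the question at an equilibrium, in terms of the quantities $H,n,\Lambda$ in (4) and for orders with $H\ge3r\Lambda>0$.

- **Construction**: If the $n$ leading eigenvalues have geometric multiplicity one, a linear lifting makes the carried radius contract for periods up to a constant times $r^2/(Hn^{1/r})$ (Thm. 3).
- **Converse**: No lifting or weighting improves this by more than a constant factor. For $\delta\le1/\Lambda$, neither does using the exact linearized tangential dynamics and all past measurements (Thm. 10).
- **Square-root law**: Under the same multiplicity condition, if $\delta\le1/\Lambda$ and $H\delta$ exceeds a constant and $\log^2n$, the least order is $\sqrt{H\delta}$ up to constants (Cor. 11).

*Outline:* Section II formalizes the question. Sections III and IV contain the construction and the converse. Section V applies them to one unstable and one stable system.

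*Notation:* Norms of vectors come from inner products and are extended to complex vectors. For matrices, $\|\cdot\|$ is the induced norm, $\|\cdot\|_F$ the Frobenius norm, $S^*$ the adjoint, and $\mu(S):=\lambda_{\max}((S+S^*)/2)$. We write $a_+:=\max(a,0)$ and $D^+$ for the upper right Dini derivative. The letter $C$ denotes absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

## II. Problem Formulation

Let the full-order model (FOM) be $\dot x=F(x,u)+d$, with $x\in\mathbb R^N$, $\|d\|\le\bar d$, and $F$ of class $C^1$. Suppose $F(0,0)=0$ and set $A:=D_xF(0,0)$. A *reduction of order* $r\ge1$ consists of

- an encoder $P\in\mathbb R^{r\times N}$ and a $C^2$ lifting $\Phi$ with $P\Phi(z)=z$ and $\Phi(0)=0$,
- reduced dynamics $\dot z=R(z,u)$ with $R(0,0)=0$,
- arbitrary inner products on $\mathbb R^r$ and $\ker P$.

The coordinates $Px$ are measured exactly at the times $t_k=k\delta$.

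CoRE bounds the norms of the errors $y=Px-z$ and $w=x-\Phi(Px)\in\ker P$ by radii that solve $\dot\rho=M(z,u)\rho+b(z,u)$ [3, Thm. 1]. The diagonal of $M$ holds one-sided Lipschitz constants of the two error equations, and the off-diagonal holds Lipschitz constants of their coupling.

With $V:=D\Phi(0)$ and $Q:=I-VP$, the errors about the resting plan $(z,u)=(0,0)$ linearize to
$$\dot y=A_{11}y+A_{12}w,\qquad \dot w=A_{21}y+A_{22}w,\tag{1}$$
where $A_{11}=PAV$, $A_{12}=PA|_{\ker P}$, $A_{21}=QAV$, and $A_{22}=QA|_{\ker P}$. The curvature of $\Phi$ drops out because $F(0,0)=0$, so (1) is $\dot x=Ax$ in the coordinates $x=Vy+w$. Define
$$M_0:=\begin{bmatrix}\mu(A_{11})&\|A_{12}\|\\ \|A_{21}\|&\mu(A_{22})\end{bmatrix},\qquad q:=[e^{M_0\delta}]_{22}.\tag{2}$$
Letting the errors tend to zero shows that every valid $M(0,0)$ dominates $M_0$ entrywise. Conversely, by continuity, every entrywise strictly larger matrix is valid for small $(z,u,y,w)$.

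Along the resting plan, with the tangential radius reset at each $t_k$, the carried radius obeys $\sigma_{k+1}=[e^{M(0,0)\delta}]_{22}\,\sigma_k$ plus a nonnegative constant. Hence, if the *reset gain* $q$ is below one, some local certificate contracts. If $q>1$ and $\sigma_0>0$, the carried radius of every certificate grows geometrically.

To cover bounds that are sharper than CoRE, we also consider the relations
$$\dot y=A_{11}y+A_{12}w,\qquad D^+\|w\|\le\mu(A_{22})\|w\|+\|A_{21}y\|.\tag{3}$$
They retain the exact tangential equation and the exact norm of the residual. A *hidden trajectory* is a $C^1$ solution of (3) with $y(t_k)=0$ for all $k$ and $\|w(t_k)\|\to\infty$. It can be scaled to start arbitrarily close to rest, and it produces the same measurements as rest. If one exists, no bound on $\|w\|$ deduced from (3), an initial radius $\sigma_0>0$, and the measurement record can remain bounded. In particular $q>1$, since the comparison principle gives $\|w(t_{k+1})\|\le q\|w(t_k)\|$.

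Order the eigenvalues $\lambda_j$ of $A$ by decreasing real part, with multiplicity, and let $n_u$ be the number with positive real part. Set
$$H:=\sum_j(\operatorname{Re}\lambda_j)_+,\quad n:=\max\Big\{k:\sum_{j\le k}\operatorname{Re}\lambda_j\ge0\Big\},\quad \Lambda:=\max_{j\le n}|\lambda_j|.\tag{4}$$
Thus $H$ is the entropy of the linearization and $n$ is the integer part of its Lyapunov (Kaplan–Yorke) dimension.

**Assumption 1 (Low order).** *$H\ge3r\Lambda>0$.*

This implies $n\ge n_u\ge H/\Lambda\ge3r$, so the ROM has fewer states than there are unstable modes. Stable systems enter by prescribing a decay rate (Remark 12). We will show that the critical period is, up to constants,
$$\delta_r:=\frac{r^2}{H\,n^{1/r}}.$$

## III. Contracting Certificates of Low Order

An invariant manifold has $A_{21}=0$, so $q<1$ then requires $r\ge n_u$. We instead use the slope of the lifting as an observer gain, as in [5]. The reduced coordinates are arranged in a chain, scaled as in high-gain observers [9], so that the transverse error must pass through all $r$ of them before it feeds back on itself.

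### A. Splitting the Characteristic Polynomial

A matrix is *cyclic* if all its eigenvalues have geometric multiplicity one.

**Lemma 2 (Chain realization).** *Let $\chi$ be a real monic polynomial of degree $\ell>r$ whose roots satisfy $\operatorname{Re}\kappa_j>0$, $|\kappa_j|\le1/3$, and $\sum_j\operatorname{Re}\kappa_j\le r$. There is an absolute constant $C_2$ with the following property. For every $a\ge C_2$, there are a real cyclic matrix $S$ with characteristic polynomial $\chi$ and inner products on the blocks of $\mathbb R^r\times\mathbb R^{\ell-r}$ such that*
$$\mu(S_{11})\le a,\qquad\mu(S_{22})\le0,\qquad\|S_{12}\|\,\|S_{21}\|\le a^2(C_2/a)^{r+1}.$$

*Proof.* Choose a set $J$ of $\ell-r-\epsilon$ roots that is closed under conjugation, with $\epsilon\in\{0,1\}$. Define the real Hurwitz polynomial $\psi(s):=(s+\frac13)^\epsilon\prod_{j\in J}(s+\bar\kappa_j)$ and divide:
$$f:=\chi/\psi=p-\varphi,$$
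where $p$ is monic of degree $r$ and $\varphi$ is strictly proper.

*Size of $p$ and $\varphi$:* For $|s|\ge1$, the numbers $|s-\kappa_j|^2$ and $|s+\bar\kappa_j|^2$ are at least $4|s|^2/9$ and differ by at most $4|s|\operatorname{Re}\kappa_j$. Hence $\prod_{j\in J}|s-\kappa_j|/|s+\bar\kappa_j|$ lies in $[e^{-5r},e^{5r}]$ there. On the imaginary axis, this product equals one. Including the remaining factors gives
$$(|s|/C)^r\le|f(s)|\le(C|s|)^r\ \text{ for }|s|\ge1,\qquad |f|\le C^r\ \text{ on }[-i,i].$$
The coefficients of $p$ are Laurent coefficients of $f$ on the unit circle, so $|p|\le C^r$ on the closed unit disk. Thus $|\varphi|\le C^r$ on the unit circle and on $[-i,i]$. The maximum principle for $s\varphi(s)$ gives $|\varphi(s)|\le C^r/|s|$ for $|s|\ge1$. It follows that $\|\varphi\|_{\mathcal H_2}\le C^r$. Moreover, $|f|>|\varphi|$ outside a disk of absolute radius $C_1$, so this disk contains the roots of $p$.

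*Transverse block:* Write $\varphi=c_2^\top(sI-S_{22})^{-1}b_2$ with $(S_{22},b_2)$ real and controllable and $\det(sI-S_{22})=\psi$. Choose coordinates in which the controllability Gramian is the identity. Then $S_{22}+S_{22}^\top=-b_2b_2^\top$. Hence $\mu(S_{22})\le0$, $\|b_2\|^2=-2\operatorname{tr}S_{22}\le3r$, and $\|c_2\|=\|\varphi\|_{\mathcal H_2}$.

*Tangential block:* Take a real minimal realization $1/p=c_1^\top(sI-S_{11})^{-1}b_1$. Over $\mathbb C$, it is similar to the bidiagonal realization with the roots of $p$ on the diagonal, $a/2$ above it, input vector $e_r$, and output vector $(2/a)^{r-1}e_1$. Pull the standard Hermitian norm back through this similarity and restrict it to $\mathbb R^r$. For $a\ge2C_1$, this gives $\mu(S_{11})\le a$ and $\|b_1\|\|c_1^\top\|\le(2/a)^{r-1}$.

*Interconnection:* Set $S_{12}:=b_1c_2^\top$ and $S_{21}:=b_2c_1^\top$, which satisfy the claimed bound. The characteristic polynomial of $S$ is $p\psi(1-\varphi/p)=\chi$. Suppose that $S(y,w)=\kappa_j(y,w)$ and $c_1^\top y=0$. Then $w=0$ because $S_{22}$ is Hurwitz, and then $y=0$ by observability. Every eigenspace is therefore one-dimensional. ∎

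### B. The Reset Gain

**Theorem 3 (Attainable periods).** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 1 hold, let $\lambda_1,\dots,\lambda_n$ have geometric multiplicity one, and let $\delta\le c_0\delta_r$. Then some reduction of order $r$ with a linear lifting satisfies $q\le e^{-H\delta/(4n)}$.*

*Proof.* Rescale time so that $H=r/2$, and hence $\Lambda\le1/6$. Choose $m\in[H/(2n),H/n]$ such that $A+mI$ has no eigenvalue on the imaginary axis. If $n<N$, at most $n$ of the first $n+1$ real parts are nonpositive, and these sum to less than $-H$. Hence $\operatorname{Re}\lambda_{n+1}<-H/n$.

The unstable eigenvalues of $A+mI$ are thus among $\lambda_j+m$, $j\le n$. There are at least $3r$ of them, their moduli are at most $2\Lambda\le1/3$, and their real parts sum to at most $2H=r$. Real cyclic matrices with the same characteristic polynomial are similar over $\mathbb R$, so the unstable part of $A+mI$ is similar to the matrix $S$ of Lemma 2.

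Let $P$ extract the first block of $S$, let $V$ be the inclusion of this block, and set $\Phi(z):=Vz$ and $R(z,u):=PF(Vz,u)$. Append the stable subspace of $A+mI$ to the second block as an orthogonal summand with a Lyapunov inner product. Then $M_0+mI$ has diagonal entries at most $a$ and $0$, and its off-diagonal entries have product $g^2\le a^2(C_2/a)^{r+1}\le a^2$.

The gain $q$ is nondecreasing in the diagonal entries and depends on the others only through $g^2$. For $\bar M:=\begin{bmatrix}a&g\\g&0\end{bmatrix}$ and $k\ge2$, we have $[\bar M^k]_{22}=g^2[\bar M^{k-2}]_{11}\le g^2(2a)^{k-2}$. Therefore
$$q\le e^{-m\delta}\big(1+g^2\delta^2e^{2a\delta}\big).$$
Take $a:=r/\delta$. The hypothesis reads $\delta/r\le2c_0n^{-1/r}$, and $m\ge r/(4n)$. For small enough $c_0$, we obtain $a\ge C_2$ and
$$g^2\delta^2e^{2a\delta}\le r^2e^{2r}\Big(\frac{C_2\delta}{r}\Big)^{r+1}\le C_2(2c_0e^2C_2)^r\,\frac{r\delta}{n}\le\frac{m\delta}2.$$
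Hence $q\le e^{-m\delta/2}\le e^{-H\delta/(4n)}$. ∎

*Remark 4 (Closed-loop safety).* With enough actuation, $q<1$ yields a safe controller. Let $F=Ax+Bu$ with $\operatorname{range}V\subseteq\operatorname{range}B$. Using inputs with $Bu\in\operatorname{range}V$, steer $z$ at constant speed from $Px(t_k)$ to zero in time $\varepsilon<\delta$, and keep it there. The only residual is $A_{21}z$, so the certificate gives
$$\begin{bmatrix}\|Px(t_{k+1})\|\\ \sigma_{k+1}\end{bmatrix}\le\begin{bmatrix}O(\varepsilon)&[e^{M_0\delta}]_{12}\\O(\varepsilon)&q\end{bmatrix}\begin{bmatrix}\|Px(t_k)\|\\ \sigma_k\end{bmatrix}+O(\bar d).$$
This matrix has spectral radius below one for small $\varepsilon$. State and input constraints with the origin in their interior then hold for all time, provided that $\|Px(0)\|$, $\sigma_0$, and $\bar d$ are small enough.

## IV. Limits on the Sampling Period

Fix any reduction of order $r$ and let Assumption 1 hold. Since $\dim\ker P\ge2r$, there is a unit vector $w_0\in\ker A_{12}$. Set $m:=-\mu(A_{22})$. If $m<0$, then $(0,e^{-mt}w_0)$ is a hidden trajectory for every $\delta$. We therefore assume $m\ge0$ in the lemmas below.

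Let $\tilde A:=A+mI$, so that $\mu(\tilde A_{22})=0$, and define $h:=\frac1r\sum_j(\operatorname{Re}\lambda_j+m)_+$. By (4) and Assumption 1,
$$rh\ge H,\qquad rh\ge nm,\qquad h\ge3(\Lambda+m).\tag{5}$$

### A. Coupling That No Reduction Avoids

Let $\nu_1,\dots,\nu_r$ be the eigenvalues of $\tilde A_{11}$, and let $G(s):=A_{21}(sI-\tilde A_{11})^{-1}A_{12}$. We show that $G$ is large at a point that is not too close to its poles. The averaging step is a variant of Cartan's lemma.

**Lemma 5 (Coupling gain).** *For every $\Omega>0$, there is $s\in\mathbb C$ with*
$$\frac h2<\operatorname{Re}s<h,\qquad\|G(s)\|\ge\operatorname{Re}s,\qquad\prod_{i=1}^r\Big(1+\frac{\Omega}{|s-\nu_i|}\Big)\le e^r\Big(1+\frac{4\Omega}h\Big)^r.$$

*Proof.* The mean of $\log(1+\Omega/|\beta-\operatorname{Re}\nu_i|)$ over $\beta\in(h/2,h)$ is at most
$$\frac4h\int_0^{h/4}\log(1+\Omega/t)\,dt\le1+\log(1+4\Omega/h).$$
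Hence, for some $\beta$ in this interval, the line $\operatorname{Re}s=\beta$ contains no $\nu_i$ and the product bound holds along it.

Suppose that $\|G\|<\beta$ on this whole line. By the strict Kalman–Yakubovich–Popov lemma [10, Thm. 1], which needs neither stability nor controllability, there is then a self-adjoint $Y$ with
$$2\langle Yy,(\tilde A_{11}-\beta I)y+A_{12}w\rangle+\beta^{-1}\|A_{21}y\|^2-\beta\|w\|^2<0$$
for all $(y,w)\ne0$. Along $\dot x=\tilde Ax$, we have $\frac d{dt}\|w\|^2\le\beta\|w\|^2+\beta^{-1}\|A_{21}y\|^2$. The form $W:=\langle Yy,y\rangle+\|w\|^2$ therefore satisfies $\dot W<2\beta W$. By (5), $\tilde A-\beta I$ is Hurwitz, so $W$ is positive definite.

Moreover, $\dot W\le0$ on $\{y=0\}$. In the inner product given by $W$, the symmetric part of $\tilde A$ thus has at most $r$ positive eigenvalues, each below $\beta$. By Ky Fan's theorem, the eigenvalues of the symmetric part majorize the real parts of the eigenvalues of $\tilde A$ [11, Sec. III.5]. This gives $rh\le r\beta$, a contradiction. ∎

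### B. Loops Between Measurements

A *loop of length* $\tau$ is a solution of $\dot y=\tilde A_{11}y+A_{12}v$ on $[0,\tau]$ with continuous $v\not\equiv0$ and $y(0)=y(\tau)=0$. Let $\Gamma(\tau)$ be the supremum of $\int_0^\tau\|A_{21}y\|\,dt/\|v\|_\infty$ over all such loops.

**Lemma 6 (Repeating a loop).** *If $\Gamma(\tau)>e^{m\tau}-1$ for some $\tau$ with $\delta/\tau\in\mathbb N$, then a hidden trajectory exists.*

*Proof.* Take a loop with $\|v\|_\infty<1$ and $\gamma:=\int_0^\tau\|A_{21}y\|\,dt>e^{m\tau}-1$. We may assume that $v$ is smooth and supported in $(0,\tau)$. Indeed, cutting off and mollifying $v$ changes $y$ arbitrarily little, and the resulting $y(\tau)$ lies in the reachable subspace, so a small input of the same class cancels it.

Repeat the loop on each interval $[j\tau,(j+1)\tau]$, scaled by $(1+\gamma)^j$. Then $\varrho(t):=1+\int_0^t\|A_{21}y\|$ satisfies $\varrho(j\tau)=(1+\gamma)^j$, so $\|v\|<\varrho$. Let $v_1$ be the component of $v$ orthogonal to $w_0$, and set
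$$w:=v_1+\sqrt{\varrho^2-\|v_1\|^2}\;w_0.$$
Then $A_{12}w=A_{12}v$ and $\|w\|=\varrho$. Thus $e^{-mt}(y,w)$ solves (3), and it is hidden because $1+\gamma>e^{m\tau}$. ∎

We construct two kinds of loops. The first accounts for the factor $n^{1/r}$ in $\delta_r$.

**Lemma 7 (Short loops).** *If $\theta:=h\tau/r\le1$, then $\Gamma(\tau)\ge(\theta/200)^{r+1}$.*

*Proof.* Let $\phi$ be the convolution of $r+2$ uniform probability densities on $[0,\tau/(r+2)]$. It is $C^r$ and supported in $[0,\tau]$. With $\Omega:=2(r+2)/\tau\le6h/\theta$, it satisfies $\|\phi^{(j)}\|_\infty\le\Omega^{j+1}$ for $j\le r$.

Take $s$ from Lemma 5 and a unit vector $v_0$ with $\|G(s)v_0\|\ge h/2$. Let $p$ be the characteristic polynomial of $\tilde A_{11}$, and set
$$\xi:=\frac{e^{st}\phi}{p(s)},\qquad v:=p(\partial_t)\xi\,v_0,\qquad y:=\operatorname{adj}(\partial_tI-\tilde A_{11})A_{12}v_0\,\xi.$$
This is a complex loop. Since $v=e^{st}\prod_i\big(1+\partial_t/(s-\nu_i)\big)\phi\,v_0$ and $|e^{st}|\le e^r$, Lemma 5 gives
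$$\|v\|_\infty\le(6h/\theta)(25e^2/\theta)^r.$$
On the other hand, $\int e^{-st}A_{21}y\,dt=G(s)v_0$, so $\int\|A_{21}y\|\,dt\ge h/2$. The real or the imaginary part of the loop retains at least half of this integral. Hence $\Gamma(\tau)\ge(\theta/24)\,(\theta/(25e^2))^r$. ∎

For larger $r$, we count dimensions, in the spirit of Landau's sampling theorem [12]. We find $2r+1$ independent solutions of the linearized FOM whose residuals concentrate in one interval. Some combination of them then has zero measurements at both ends. The count rests on a bound for the singular values $s_1\ge s_2\ge\cdots$ of a matrix exponential.

**Lemma 8 (Expanding directions).** *Let $X+X^*=Z^*Z$ with $\operatorname{rank}Z\le r$, let the eigenvalues of $X$ have modulus at most $2$, and let $K:=\operatorname{Re}\operatorname{tr}X\ge10^4r^2$. Then $s_{2r+1}(e^X)\ge1+\sqrt K$.*

*Proof.* The real parts $\alpha_i$ of the eigenvalues lie in $[0,2]$ and sum to $K$, so the dimension exceeds $2r$. The singular values $s_k$ of $e^X$ are at least one, and $\sum_k\log s_k=K$.

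*No direction expands too much:* In Schur form, $X+X^*\succeq0$ gives $|X_{ij}|\le U_{ij}:=2\sqrt{\alpha_i\alpha_j}$ for $i<j$. Set $U_{ij}:=0$ otherwise. The Dyson series about the diagonal of $X$ bounds the entries of $e^X$ in modulus by those of $e^2e^U$. Summing over increasing index paths gives $(U^k)_{ij}\le2^k\sqrt{\alpha_i\alpha_j}\,K^{k-1}/(k-1)!$. Hence $\|U^k\|\le(2K)^k/(k-1)!\le(4K)^k/k!$, and
$$s_1\le e^2\sum_{k\ge0}\frac{(4K)^k}{(k!)^2}\le e^{2+4\sqrt K}.\tag{6}$$

*Few directions expand appreciably:* With $\zeta:=\frac12+i\omega$, Plancherel's theorem gives
$$\sum_k(1-s_k^{-2})=\int_0^1\|Ze^{-Xt}\|_F^2\,dt\le\frac e{2\pi}\int_{\mathbb R}\|Z(\zeta I+X)^{-1}\|_F^2\,d\omega.$$
The matrix $T:=(\bar\zeta I-X)(\zeta I+X)^{-1}$ satisfies $I-T^*T=(\zeta I+X)^{-*}Z^*Z(\zeta I+X)^{-1}$. The last integrand thus equals $\operatorname{tr}(I-T^*T)$, which is at most $r$ by the rank bound. For $|\omega|\ge4$, it is also at most
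$$-\log|\det T|^2\le\sum_i\log\Big(1+\frac{2\alpha_i}{(|\omega|-2)^2}\Big)\le\frac{8K}{\omega^2}.$$
Splitting the integral at $|\omega|=\sqrt{8K/r}\ge4$ yields
$$\sum_k(1-s_k^{-2})\le\frac e{2\pi}\,4\sqrt{8rK}\le5\sqrt{rK}.\tag{7}$$

By (6) and $r\le\sqrt K/100$, the first $2r$ singular values contribute at most $K/2$ to $\sum_k\log s_k$. Since $\log s\le(1-s^{-2})(\frac12+\log s)$ for $s\ge1$, (7) gives
$$K/2\le5\sqrt{rK}\,\big(\tfrac12+\log s_{2r+1}\big).$$
Therefore $\log s_{2r+1}\ge K^{1/4}-\frac12\ge\log(1+\sqrt K)$. ∎

**Lemma 9 (Long loops).** *If $\Lambda\delta\le1$ and $H\delta\ge2\cdot10^5r^2$, then $\Gamma(\tau)>e^{m\tau}-1$ for some $\tau$ with $\delta/\tau\in\mathbb N$.*

*Proof.* For $m=0$, this follows from Lemma 7, so let $m>0$. Let $E$ be the unstable subspace of $A$, and set $Z:=A_{21}P$. For $x\in E$, the components $(y,w)$ of $e^{\tilde At}x$ vanish as $t\to-\infty$. Since $\mu(\tilde A_{22})=0$,
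$$\|w(t)\|\le\int_{-\infty}^t\|A_{21}y\|.\tag{8}$$

Equip $E$ with the seminorm
$$\|x\|_*^2:=\int_{-\infty}^0\|Ze^{(A+mI/2)t}x\|^2\,dt.$$
Its null space $E_0$ is $A$-invariant. By (8), $w=0$ on $E_0$, so $\dim E_0\le r$. Let $X$ be the map induced by $A+mI/2$ on $E/E_0$. Since $\frac d{dt}\|e^{Xt}x\|_*^2=\|Ze^{Xt}x\|^2$, we have $X+X^*=Z^*Z$. By Assumption 1,
$$L:=\operatorname{tr}X\ge H+\tfrac12n_um-r(\Lambda+\tfrac12m)\ge\tfrac23H+\tfrac13n_um.$$

Choose $\tau$ with $\delta/\tau\in\mathbb N$ and $K:=L\tau\in[10^4r^2,2\cdot10^4r^2]$. As $n_u\ge H/\Lambda\ge H\delta$, we get $m\tau\le3K/n_u\le0.3$. Hence Lemma 8 applies to $\tau X$ and gives a subspace of dimension $2r+1$ that is expanded by at least $1+\sqrt K$. Lift it to $E$ and impose $2r$ linear conditions. This yields $x\in E$ with
$$\|x\|_*=1,\qquad\|e^{X\tau}x\|_*\ge1+\sqrt K,\qquad y(0)=y(\tau)=0.$$

Now $A_{21}y=e^{mt/2}Ze^{Xt}x$. By Cauchy–Schwarz, $I_-:=\int_{-\infty}^0\|A_{21}y\|\le m^{-1/2}$. From $\|Z\|^2\le2L$, we get $\frac d{dt}\|e^{Xt}x\|_*\le\sqrt{L/2}\,\|Ze^{Xt}x\|$, so $I_+:=\int_0^\tau\|A_{21}y\|\ge\sqrt{2K/L}=\sqrt{2\tau}$. The pair $(y,v)=(y,w)$ is a loop, and $\|w\|_\infty\le I_-+I_+$ by (8). Therefore
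$$\Gamma(\tau)\ge\big(1+(2m\tau)^{-1/2}\big)^{-1}>e^{m\tau}-1,$$
where the last inequality uses $0<m\tau\le0.3$. ∎

### C. The Sampling Law

**Theorem 10 (Unattainable periods).** *There is an absolute constant $C_0\ge3$ such that, under Assumption 1, every reduction of order $r$ satisfies the following.*

*(a) If $\delta\ge C_0\delta_r$ or $H\delta\ge50r^2$, then $q>1$.*

*(b) If $C_0\delta_r\le\delta\le1/\Lambda$, then a hidden trajectory exists.*

*Proof.* The case $m<0$ was settled above, so let $m\ge0$.

*Explicit bound:* Let $H\delta\ge50r^2$. By Lemma 5, $g^2:=\|A_{12}\|\|A_{21}\|>0$. The matrix $M_0+mI$ has eigenvalues $a>0$ and $-\eta a$, where $a(a-\mu(\tilde A_{11}))=g^2$ and $\eta:=g^2/a^2$. Thus
$$q=e^{-m\delta}\,\frac{\eta e^{a\delta}+e^{-\eta a\delta}}{1+\eta}.$$
Take $s$ from Lemma 5 with $\Omega=4a$. If $\operatorname{Re}s>a$, then $\|G(s)\|\le g^2/(\operatorname{Re}s-\mu(\tilde A_{11}))<a$, which is impossible. So $a\ge\operatorname{Re}s>h/2$.

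Let $s':=4a-\bar s$. Since $\mu(\tilde A_{11})\le a$, we have $\|(s'I-\tilde A_{11})^{-1}\|\le1/(2a)$, and the Cayley transform $T:=(sI-\tilde A_{11})(s'I-\tilde A_{11})^{-1}$ is a contraction. Consequently,
$$\|T^{-1}\|\le\frac1{|\det T|}\le\prod_i\Big(1+\frac{4a}{|s-\nu_i|}\Big)\le(50a/h)^r.$$
It follows that $h/2\le\|G(s)\|\le g^2(50a/h)^r/(2a)$, and hence $\eta\ge(50a/h)^{-r-1}$. By (5), $m\le2a/3$ and $h\delta\ge50r$. As $a/h\ge1/2$, we also have $\log(50a/h)\le6.5\,a/h$. Therefore
$$\log q\ge\frac{a\delta}3-\log2-(r+1)\log\frac{50a}h\ge\frac ah\Big(\frac{50r}3-1.4-6.5(r+1)\Big)>0.$$

It remains to treat $\delta\ge C_0\delta_r$. Set $\theta_0:=10^5n^{-1/r}$ and $C_0:=4\cdot10^{10}$.

*Small orders:* Suppose $\theta_0\le1/2$. By (5), $h\delta/r\ge\theta_0$, so there is $\tau$ with $\delta/\tau\in\mathbb N$ and $\theta:=h\tau/r\in[\theta_0,2\theta_0]$. Moreover, $m\tau\le r^2\theta/n\le1$. By Lemma 7,
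$$\Gamma(\tau)\ge\frac{\theta}{200}\cdot\frac{500^r}{n}>\frac{2r^2\theta}n\ge e^{m\tau}-1.$$
Lemma 6 gives a hidden trajectory, which proves both (a) and (b).

*Large orders:* Suppose $\theta_0>1/2$. Then $H\delta\ge2\cdot10^5r^2$. Part (a) follows from the explicit bound, and part (b) from Lemmas 9 and 6. ∎

**Corollary 11 (Square-root law).** *Let $\lambda_1,\dots,\lambda_n$ have geometric multiplicity one, let $\Lambda\delta\le1$, and let $H\delta\ge\max(C_3,\log^2n)$ for a sufficiently large absolute constant $C_3$. Then the least order of a reduction with $q<1$ and the least order of a reduction without hidden trajectories are both $\asymp\sqrt{H\delta}$.*

*Proof.* Since $H/\Lambda\ge H\delta$, Assumption 1 holds whenever $r\le H\delta/3$. If $r\le\sqrt{H\delta/C_0}$, Theorem 10(b) applies. For $r=\lceil\sqrt{eH\delta/c_0}\,\rceil$, where we take $c_0\le1$, we have $\log n\le r\le H\delta/3$. Thus $n^{1/r}\le e$, and Theorem 3 gives $q<1$, which excludes hidden trajectories. ∎

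*Remark 12 (Decay rates and scope).* Replacing $A$ by $A+\kappa I$ multiplies $q$ by $e^{\kappa\delta}$. If $A+\kappa I$ meets their hypotheses, Theorems 3 and 10 therefore determine when the carried radius can decay at rate $\kappa$, also for stable $A$. Theorem 10(b) concerns bounds deduced from (3). It does not restrict methods that use more information about $A_{22}$, such as full-order observers or the filtered bounds of [13].

## V. Examples

We apply the results analytically to two equations with Dirichlet boundary conditions. In each case, the FOM is the Galerkin discretization on $N$ sine modes.

### A. Reaction–Diffusion Equation

*Setup:* Consider $\partial_tx=\partial_\xi^2x+x-x^3$ on $(0,\pi k)$ at $x=0$, with integer $k\ge2$ and $N\ge2k$. The eigenvalues $1-j^2/k^2$ are simple, and $n_u=k-1$, $H\asymp k$, $n\le\sqrt3k$, and $\Lambda\le2$.

*Results:* For fixed $\delta\le1/2$ and large $k$, Corollary 11 shows that the least order is $\asymp\sqrt{k\delta}$. In contrast, an invariant manifold needs at least $k-1$ coordinates. So does every orthogonal projection with the unweighted norm, by the min–max principle and $q\ge e^{\mu(A_{22})\delta}$. For fixed $r$ and large $k$, the critical period is $\asymp r^2k^{-1-1/r}$. A second coordinate thus lengthens it from order $k^{-2}$ to order $k^{-3/2}$.

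### B. Burgers Equation

*Setup:* Consider the viscous Burgers equation on the unit interval at rest, where $\lambda_j=-\nu\pi^2j^2$. We seek the best decay rate $\kappa^\star:=\sup(-\delta^{-1}\log q)$ over all reductions of order $r$. For $\kappa=\nu\pi^2k^2$ with $2\le k\le N/2$, the matrix $A+\kappa I$ has $H\asymp\nu k^3$, $n\asymp k$, and $\Lambda\asymp\nu k^2$. Assumption 1 holds for $k\ge Cr$, and $\delta_r\asymp r^2/(\nu k^{3+1/r})$.

*Results:* Suppose that $\nu\delta r$ is below a small absolute constant, so that sampling is fast relative to the $r$th spectral gap. Then $k^\star:=(r^2/(\nu\delta))^{r/(3r+1)}$ is a large multiple of $r$. For $N\ge Ck^\star$, apply Theorems 3 and 10 at a small and a large constant multiple of $k^\star$. This gives
$$\kappa^\star\asymp\nu\Big(\frac{r^2}{\nu\delta}\Big)^{2r/(3r+1)}.$$
On an invariant manifold, the rate is at most $\nu\pi^2(r+1)^2$ for every $\delta$. Without invariance, a single coordinate already attains a rate $\asymp\sqrt{\nu/\delta}$.

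## VI. Conclusion

At an equilibrium with $H\ge3r\Lambda>0$ and leading eigenvalues of geometric multiplicity one, the critical sampling period of a two-radius certificate is $r^2/(Hn^{1/r})$ up to absolute constants. Linear liftings attain it. For $\delta\le1/\Lambda$, correcting a residual-based transverse bound with past measurements can improve it by a constant factor at most.

The results are local, and the constants are large and have not been optimized. The constructed reductions are designed for contraction rather than accuracy, and their coordinates may be badly conditioned. It remains open how the law changes under a bound on the condition number or along time-varying plans, and whether Theorem 10(b) holds for $\delta>1/\Lambda$.
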